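# Sharp Almost Sure Regret Exponents for Adaptive Control of Markov Jump Systems

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study how closely a learning controller can follow, along a single sample path, the cost of the optimal controller of an unknown Markov jump linear system (MJLS). The known $\tilde{\mathcal O}(\sqrt T)$ regret bounds average over the mode sequence. We show that this averaging cannot be removed. If the optimal closed loop has tail index $\kappa>2$, then the best almost sure regret that can be guaranteed is $T^{\gamma+o(1)}$, where $\gamma=\max\{1/2,\,4/(3\kappa)\}$. Square-root regret is therefore lost when $\kappa<8/3$, and the worst-case exponent is $2/3$, even with Gaussian noise and observed modes. A certainty equivalence algorithm attains $\gamma$ on every stabilizable system without knowing $\kappa$. For almost every system with $\kappa<8/3$, we also find the exact trade-off between the predictable part of the regret and the magnitude of the realized regret.**

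## I. Introduction

For an unknown linear quadratic regulator (LQR), the optimal expected regret is of order $\sqrt T$ [6], [7]. Up to logarithmic factors, the same rate holds for realized costs, both in probability [5] and almost surely [3], [4]. Faradonbeh et al. [3] compare the learner with the optimal controller driven by the same noise. They show that this pathwise regret is governed by the accumulated squared deviation from the optimal feedback.

For Markov jump linear systems, Sattar et al. [2] obtain an $\tilde{\mathcal O}(\sqrt T)$ bound stated in terms of expected episode costs. Sayedana, Afshari, Caines and Mahajan [1] move towards an almost sure theory. Their $\mathcal O(\sqrt T\log T)$ bound is pathwise in the noise, but it is averaged over the modes and restricted to paths on which every learned gain is stabilizing. A running system sees only one mode sequence. This raises the question of what regret can be guaranteed with probability one when nothing is averaged.

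The answer differs from the LQR answer, for the following informal reason. A mean square stable jump system has occasional bursts, and its largest cost in $T$ steps is about $T^{2/\kappa}$. A gain error $\epsilon$ changes the mean cost only by $\epsilon^2$, but it changes a realized burst by a fraction $\epsilon$. Learning the gain to accuracy $\epsilon$ costs $\epsilon^{-2}$. The learner must therefore balance
$$\epsilon^{-2}+T\epsilon^2+T^{2/\kappa}\epsilon ,$$
and the last term matters when $\kappa<8/3$. We prove matching upper and lower bounds for the resulting exponent.

Several ingredients have a history. Power tails of random linear recursions go back to Kesten [10], and were studied for packet losses in [11]. Heavy-tailed rewards are known to slow down reinforcement learning by making estimation harder [12]. Here the likelihood is Gaussian and estimation proceeds at the usual rate. Perturbations that are invisible under optimal feedback originate with Polderman [8] and underlie the lower bounds in [6], [7], [9]. Our passage to almost every parameter follows the averaging idea used for superefficiency [14]. Occasional probing appears in [13], and falling back on a known gain appears in [4], [5].

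### A. Contributions

- We give a scalar family with three modes on which every policy has almost sure regret exponent at least $\gamma=\max\{1/2,4/(3\kappa)\}$. On this family, the exponent of the algorithm of [1] is at least $2/\kappa-1/4$, which can be arbitrarily close to $3/4$.
- We give an algorithm that attains $\gamma$ with probability one on every stabilizable system. As in [1], [2], it is given one stabilizing gain. Nothing is assumed about the gains it learns.
- We prove a matching trade-off for almost every system. In particular, when $\kappa<8/3$, every policy with $\sqrt T$ expected regret has polynomially larger pathwise fluctuations.

### B. Organization

Sec. II describes the model and the tail index, and Sec. III defines regret. Sec. IV gives the algorithm, Sec. V states the results, and Sec. VI concludes. The proofs are in the appendices.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|y\|_p=(\mathbb E\|y\|^p)^{1/p}$, and $y_+=\max\{y,0\}$. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They may depend on the system and on other fixed quantities, but not on time. The *growth exponent* of a real sequence $\{y_T\}$ is
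$$\mathsf e(y)=\limsup_{T\to\infty}\frac{\log(1+(y_T)_+)}{\log T}.$$

## II. Background on Markov Jump Linear Systems

### A. The model and its optimal controller

Consider
$$x_{t+1}=A_{s_t}x_t+B_{s_t}u_t+w_t,\qquad t\ge1, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and a fixed initial state $(x_1,s_1)$. The mode $s_t\in\{1,\dots,d\}$ is an irreducible aperiodic Markov chain with transition matrix $H$. The noise is i.i.d. $\mathcal N(0,I)$ and independent of the modes. The cost is $c_t=x_t^\top Q_{s_t}x_t+u_t^\top R_{s_t}u_t$, with $Q_s,R_s\succ0$.

Put $\theta_s=[A_s,B_s]$, $\theta=\{\theta_s\}$ and $z_t=(x_t,u_t)$. For a family of symmetric matrices $\{Y_s\}$, put $\bar Y_s=\sum_{s'}H_{ss'}Y_{s'}$. Let $\Theta$ be the open set of mean square stabilizable parameters.

**Proposition 1** ([15, Ch. 4 and App. A]). *For $\theta\in\Theta$, the equations*
$$P_s=Q_s+A_s^\top\bar P_sA_s-A_s^\top \bar P_sB_s\tilde R_s^{-1}B_s^\top\bar P_sA_s,\qquad \tilde R_s=R_s+B_s^\top\bar P_sB_s,$$
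*have a unique positive semidefinite solution. The feedback $u_t=-L_{s_t}x_t$, with $L_s=\tilde R_s^{-1}B_s^\top\bar P_sA_s$, minimizes the average cost. Its closed loop $F_s=A_s-B_sL_s$ is mean square stable. Equivalently, the operator $(\mathcal TY)_s=F_s^\top\bar Y_sF_s$ has spectral radius $\lambda<1$.*

It follows that
$$P_s=Q_s+L_s^\top R_sL_s+F_s^\top\bar P_sF_s,\qquad R_sL_s=B_s^\top\bar P_sF_s. \tag{2}$$
The derivative of the Riccati map at $P$ is $\mathcal T$. By the implicit function theorem, $P$, $L$ and $F$ are real analytic on $\Theta$.

### B. The tail index

Let $\Phi_j=F_{s_j}\cdots F_{s_1}$ and
$$\mu_j(p;\theta)=\max_s\big(\mathbb E[\|\Phi_j\|^p\mid s_1=s]\big)^{1/p}.$$
This quantity is submultiplicative in $j$, nondecreasing in $p$, and continuous in $(p,\theta)$.

**Definition 1.** *The tail index of $\theta\in\Theta$ and its critical exponent are*
$$\kappa=\sup\{p\ge2:\mu_j(p;\theta)<1\text{ for some }j\},\qquad \gamma=\max\Big\{\frac12,\frac4{3\kappa}\Big\}.$$

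Mean square stability and continuity give $\kappa\in(2,\infty]$, so $\gamma\in[1/2,2/3)$. For $2\le p<\kappa$ we have $\mu_j(p;\theta)\le C\rho^j$, and this bound holds uniformly for all closed loops near $F$. For $p>\kappa$ we have $\mu_j(p;\theta)\ge1$ for every $j$. The index is lower semicontinuous in $\theta$, and it is infinite when $d=1$.

## III. The learning problem

The learner observes $(x_t,s_t)$ and knows $H$, $Q$ and $R$. A *policy* is any measurable, possibly randomized, history-dependent rule that does not depend on $\theta$. Let $\mathcal F_t=\sigma(x_{1:t},s_{1:t},u_{1:t})$.

Let $x_t^*$ and $c_t^*$ be the state and cost of the optimal controller, driven by the same noise and modes, with $x_1^*=x_1$. Put $g_t=u_t+L_{s_t}x_t$. The **pathwise regret** and the **control loss** are
$$\mathcal R_T=\sum_{t=1}^T(c_t-c_t^*),\qquad \mathcal L_T=\sum_{t=1}^T\|g_t\|^2 .$$
The regret in [1] is the average of $\mathcal R_T$ over the modes. For $d=1$, $\mathcal R_T$ is the regret in [3].

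Let $\Delta_t=x_t^\top P_{s_t}x_t-x_t^{*\top}P_{s_t}x_t^*$. Completing the square gives
$$c_t-c_t^*=g_t^\top\tilde R_{s_t}g_t+\Delta_t-\mathbb E[\Delta_{t+1}\mid\mathcal F_t]. \tag{3}$$
Thus $\mathcal R_T$ consists of a predictable part comparable to $\mathcal L_T$, a martingale, and a terminal term.

The following assumption is used only for the upper bound.

**Assumption 1.** *The learner knows gains $\{\bar L_s\}$ for which $\{A_s-B_s\bar L_s\}$ is mean square stable.*

## IV. A learning algorithm with concentrated exploration

A perturbation applied at the start of a burst is amplified along with the burst. The algorithm therefore explores at full amplitude for a short time, and adds no dither afterwards.

**Algorithm 1.** Episode $k\ge0$ consists of the times $2^k\le t<2^{k+1}$.

1. Choose $a_k\in[1/2,1]$ from past data. Set $N_k=\lceil2^{a_kk}\rceil$ and $\tau_k=2^k+N_k$.
2. For $2^k\le t<\tau_k$, apply $u_t=-\bar L_{s_t}x_t+\nu_t$, with independent $\nu_t\sim\mathcal N(0,I)$.
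3. Compute the switched least squares estimate
$$\hat\theta^{(k)}_s=\Big(\sum x_{t+1}z_t^\top\Big)V_s^{-1},\qquad V_s=I+\sum z_tz_t^\top,$$
where the sums run over the times of step 2 with $s_t=s$. Let $\hat L^{(k)}$ be the optimal gains of $\hat\theta^{(k)}$, or $\bar L$ if $\hat\theta^{(k)}\notin\Theta$.
4. For $\tau_k\le t<2^{k+1}$, apply $u_t=-\hat L^{(k)}_{s_t}x_t$ if $\|(\hat L^{(k)}_{s_t}-\bar L_{s_t})x_t\|\le t$. Otherwise apply $u_t=-\bar L_{s_t}x_t$.

The *self-tuned* version takes $a_k=4/(3p_k)$, where $p_k$ is the largest $p\in[2,8/3]$ such that
$$\mu_{\lceil\sqrt k\rceil}(p;\hat\theta^{(k-1)})\le 1/2 .$$
If there is no such $p$, or the left side is undefined, then $p_k=2$.

## V. The main results

### A. An upper bound for every system

**Theorem 1.** *Let $\theta\in\Theta$ and let Assumption 1 hold.*

1. *If $a_k\to a$ a.s. for a constant $a\in[1/2,1]$, then Algorithm 1 satisfies*
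$$\mathsf e(\mathcal L)\le a,\qquad \mathsf e(|\mathcal R|)\le\max\Big\{a,\ \frac2\kappa-\frac a2\Big\}\qquad a.s.$$
2. *In the self-tuned version, $a_k\to\gamma$ a.s. Hence $\mathcal L_T+|\mathcal R_T|\le T^{\gamma+o(1)}$ a.s.*

The proof is in Appendix I.

### B. Square-root regret is impossible

Fix $\kappa>2$. Take $n=m=1$, $d=3$, $Q_s=R_s=1$, $s_1=1$, and
$$H_{12}=H_{31}=1,\qquad H_{22}=H_{23}=\tfrac12 .$$
Mode 2 is an actuator outage, $(A_2,B_2)=(2^{1/\kappa},0)$. Mode 3 is a reset, $(A_3,B_3)=(0,0)$. Let $G\ge1$ be the length of an outage, and put $S=\sum_{j=0}^GA_2^{2j}$ and $\bar S=\mathbb ES<\infty$. The only unknown is $\beta\in(1,2)$, which determines mode 1:
$$(A_1,B_1)=\big(\sqrt{1+\bar S\beta^2},\ \beta\big). \tag{4}$$
For every choice of gains, $\mu_j(p)^p$ is of order $2^{j(p/\kappa-1)}$. So every gain is stabilizing, and the tail index is $\kappa$. In particular, the stability assumptions of [1] hold automatically.

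**Theorem 2.** *Apply any policy to the family (4).*

1. *For Lebesgue almost every $\beta$, almost surely $\mathsf e(\mathcal L)\ge1/2$ and*
$$\mathsf e(\mathcal R)\ \ge\ \max\Big\{\mathsf e(\mathcal L),\ \frac2\kappa-\frac{\mathsf e(\mathcal L)}2\Big\}\ \ge\ \gamma .$$
2. *Suppose that the policy adds to each input an independent Gaussian dither of variance at least $ct^{-1/2}$, as the algorithm of [1] does. Then for every $\beta$, almost surely $\mathsf e(\mathcal R)\ge2/\kappa-1/4$.*

The proof is in Appendix III. The theorem concerns the signed regret: $\limsup_T\mathcal R_T/T^b=+\infty$ for every $b<\gamma$. An exceptional set of parameters is unavoidable, because a policy may guess $\beta$. Theorems 1 and 2 together give the following.

**Corollary 1.** *Let $\kappa_0>2$. Under Assumption 1, the smallest bound on $\mathsf e(\mathcal R)$ that can be guaranteed almost surely for all MJLS with tail index at least $\kappa_0$ is $\max\{1/2,4/(3\kappa_0)\}$. Over all mean square stabilizable MJLS it is $2/3$.*

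### C. The trade-off for almost every system

**Definition 2.** *The closed loop $F$ is irreducible if the only families of subspaces with $F_sN_s\subseteq N_{s'}$ whenever $H_{ss'}>0$ are $N_s\equiv\{0\}$ and $N_s\equiv\mathbb R^n$. A parameter $\theta\in\Theta$ is nondegenerate at mode $s_0$ if $F$ is irreducible, $A_{s_0}$ is invertible and $B_{s_0}\ne0$.*

**Proposition 2.** *If $d\ge2$, then almost every $\theta\in\Theta$ is nondegenerate at every mode.*

**Theorem 3.** *Fix a policy and a mode $s_0$. For almost every $\theta$ that is nondegenerate at $s_0$, almost surely $\mathsf e(\mathcal L)\ge1/2$ and*
$$\mathsf e(\mathcal L)<\frac2\kappa\quad\Longrightarrow\quad \mathsf e(|\mathcal R|)\ge\frac2\kappa-\frac{\mathsf e(\mathcal L)}2. \tag{5}$$
*In particular, $\mathsf e(\mathcal L+|\mathcal R|)\ge\gamma$. The statement remains true if the matrices of the other modes are fixed and "almost every" refers to $\theta_{s_0}$ alone.*

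Thus the self-tuned algorithm has the optimal exponent of $\mathcal L+|\mathcal R|$ on almost every individual jump system. When $\kappa<8/3$, Theorem 1 attains equality in (5) for every loss exponent in $[1/2,\gamma]$.

**Corollary 2.** *Let $d\ge2$ and fix a policy. For almost every $\theta$ at which $\kappa<8/3$ and $\mathbb E\mathcal R_T\le T^{1/2+o(1)}$,*
$$\mathsf e(|\mathcal R|)\ge\frac2\kappa-\frac14>\frac12\qquad a.s.$$

The proofs are in Appendices IV and V.

*Remark 1.* The condition $\kappa<8/3$ holds on open sets of ordinary systems. Take a scalar system with two i.i.d. modes, with $B_1\neq0$, in which $(A_2,B_2)=(2,0)$ occurs with probability $1/5$. It is stabilizable, and $\kappa\le\log_25$. At this system and all nearby ones, $\gamma>0.57$ and $2/\kappa-1/4>0.61$.

## VI. Conclusion and Future Directions

Random switching changes the almost sure price of learning a linear system. The optimal exponent depends on the tail index of the optimal closed loop. It leaves $1/2$ at $\kappa=8/3$ and approaches $2/3$ as $\kappa\downarrow2$. Below this threshold, optimal pathwise behavior requires more exploration than optimal expected regret allows.

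Our bounds determine exponents and leave factors $T^{o(1)}$ open. Theorem 3 concerns the magnitude of the regret jointly with the control loss. The unconditional bound on signed regret is proved for the family (4). The instance-wise exponent for reducible closed loops also remains open.

## Appendix I: Proof of Theorem 1

We use one estimate repeatedly. Suppose that a closed loop $\{K_s\}$ satisfies $\mu_j(p)\le C\rho^j$. Let $y_{t+1}=K_{s_t}y_t+f_t$ be adapted. Minkowski's inequality and the Markov property give
$$\|y_t\|_p\le C\rho^{t-\tau}\|y_\tau\|_p+C\sum_{i=\tau}^{t-1}\rho^{t-i}\|f_i\|_p. \tag{6}$$
The same holds conditionally on the history at time $\tau$, by which we mean the history just before $u_\tau$ is chosen. Below, "eventually" means almost surely for all large $k$.

**Step 1: state bounds.** At all times $\|u_t+\bar L_{s_t}x_t\|_2\le Ct$. By (6) with $p=2$, we get $\|x_t\|_2\le Ct$ and $\|x_t^*\|_2\le C$. Now apply (6) over the exploration phase, conditionally on the history at time $2^k$. Since $N_k\ge2^{k/2}$, we obtain $\|x_{\tau_k}\|_2+\|x^*_{\tau_k}\|_2\le C$. By the Borel–Cantelli lemma, eventually
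$$\|x_{\tau_k}\|\le k,\qquad\|x^*_{\tau_k}\|\le k. \tag{7}$$

**Step 2: estimation.** We have $\mathbb E\operatorname{Tr}V_s\le C2^{3k}$, so eventually $\operatorname{Tr}V_s\le2^{4k}$.

Condition on the history at time $2^k$. Except with probability $Ce^{-cN_k}$, the exploration phase visits mode $s$ at least $cN_k$ times. Condition also on the modes, and fix a unit vector $y=(y_x,y_u)$. At a visit $t>2^k$, the variable $y^\top z_t$ is Gaussian given the past up to $u_{t-1}$. Its variance is
$$\|y_x-\bar L_s^\top y_u\|^2+\|y_u\|^2\ge c.$$
Hence $|y^\top z_t|\ge c$ with conditional probability at least $1/2$. By Azuma's inequality, $y^\top V_sy\ge cN_k$ except with probability $Ce^{-cN_k}$. A $2^{-4k}$-net of the sphere has $2^{\mathcal O(k)}$ points. A union bound over the net shows that eventually $\lambda_{\min}(V_s)\ge cN_k$.

We use the self-normalized bound [16, Thm. 1]. For each noise coordinate $i$, with probability at least $1-\delta$,
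$$\Big\|V_s^{-1/2}\sum w_t(i)z_t\Big\|^2\le\log\det V_s+2\log(1/\delta).$$
Take $\delta=2^{-k}$, and note that $\hat\theta_s^{(k)}-\theta_s=(\sum w_tz_t^\top-\theta_s)V_s^{-1}$. Then eventually $\|\hat\theta^{(k)}-\theta\|^2\le Ck/N_k$. Since the optimal gain is locally Lipschitz, eventually
$$\max_s\|\hat L_s^{(k)}-L_s\|\le\epsilon_k:=k/\sqrt{N_k}\le k2^{-k/4}. \tag{8}$$

**Step 3: exploitation.** Fix $p\in(2,\kappa)$ with $p\le4$. For large $k$, condition on a history at time $\tau_k$ that satisfies (7) and (8). First consider the trajectory that applies $-\hat L^{(k)}_{s_t}x_t$ until the episode ends, ignoring the test in step 4 of the algorithm.

By (6), $\|x_t\|_p+\|x_t^*\|_p\le Ck$, and so $\|g_t\|_p\le Ck\epsilon_k$. The test can fail only if $\|x_t\|\ge c2^k$ for some $t$. This has probability at most $Ck^22^{-k}$, so eventually this trajectory is the actual one. Likewise, eventually $\|x_{2^{k+1}}\|\le k^2$ and $\|x^*_{2^{k+1}}\|\le k^2$.

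Since $2^k\le N_k^2$, the loss in this phase satisfies
$$\mathbb E\sum_t\|g_t\|^2\le C2^kk^2\epsilon_k^2\le Ck^4N_k. \tag{9}$$
The difference $e_t=x_t-x_t^*$ obeys $e_{t+1}=F_{s_t}e_t+B_{s_t}g_t$. By (6) and the Cauchy–Schwarz inequality,
$$\|\Delta_t\|_{p/2}\le C\|e_t\|_p\|x_t+x_t^*\|_p\le Ck^2(\epsilon_k+\rho^{t-\tau_k}).$$
A partial sum of the terms $\Delta_t-\mathbb E[\Delta_{t+1}\mid\mathcal F_t]$ consists of two boundary terms and a martingale with increments $\Delta_{t+1}-\mathbb E[\Delta_{t+1}\mid\mathcal F_t]$. Since $1<p/2\le2$, the Burkholder–Davis–Gundy inequality bounds the $L^{p/2}$ norm of the largest absolute partial sum by
$$C\Big(\sum_t\|\Delta_t\|_{p/2}^{p/2}\Big)^{2/p}\le Ck^2\big(1+2^{2k/p}\epsilon_k\big). \tag{10}$$

**Step 4: summation.** Suppose that both states have norm at most $k^2$ at time $2^k$. By (6), the conditional mean of $\sum(c_t+c_t^*+\|g_t\|^2)$ over the exploration phase is at most $Ck^4N_k$. Combine this with (3), (9) and (10), and apply Markov's inequality and the Borel–Cantelli lemma. Eventually, episode $k$ adds at most $Ck^6N_k$ to $\mathcal L$, and within it $\mathcal R$ moves by at most
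$$Ck^6\big(N_k+2^{2k/p}N_k^{-1/2}\big).$$
Sum over episodes, using $N_k=2^{(a+o(1))k}$, and let $p\uparrow\min\{\kappa,4\}$. If $\kappa\ge4$, the first term dominates. This proves part 1.

**Step 5: self-tuning.** Steps 1 and 2 did not use convergence of $a_k$. Put $j=\lceil\sqrt k\rceil$. Uniformly in $p$,
$$|\mu_j(p;\hat\theta^{(k-1)})-\mu_j(p;\theta)|\le C^{j}k2^{-k/4}\to0 .$$
So eventually every accepted $p$ has $\mu_j(p;\theta)<1$, which gives $p_k\le\kappa$. Conversely, each fixed $p\in[2,\min\{\kappa,8/3\})$ is eventually accepted. Hence $a_k\to\gamma$. Finally, $2/\kappa-\gamma/2\le\gamma$, so part 2 follows from part 1. ∎

## Appendix II: Parameters that cannot be told apart

Let $\theta(\xi)$ be a smooth curve in $\Theta$, with $\xi$ in a bounded open interval $I$. Call it *silent* if, at every $\xi$,
$$\dot A_s=\dot B_sL_s\ \text{ for all }s,\qquad\text{and}\qquad \dot L_{s_0}\ne0\ \text{ for a fixed mode }s_0.$$
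Fix a silent curve and a policy. Let $\mathbb P_\xi$ be the law of the observed history under $\theta(\xi)$.

A history and a value of $\xi$ determine the noise through (1). They therefore determine $x_t^*$, $g_t$, $\mathcal L_T$ and $\mathcal R_T$, so these quantities can be evaluated on one history for several values of $\xi$.

Fix $a>0$ and $r>\max\{a/2,1/4\}$, and put $\epsilon=T^{-r}$. For fixed $\xi$ and a fixed integer $j\ne0$, a prime marks quantities evaluated at $\xi'=\xi+j\epsilon$. Put
$$\delta_t=w_t-w_t'=(\theta'_{s_t}-\theta_{s_t})z_t.$$
Likelihood ratios refer to the history up to $x_{T+1}$.

**Lemma 1.** *As $T\to\infty$:*

1. $\mathbb E_\xi\big[\sum_{t\le T}\|\delta_t\|^2\,;\ \mathcal L_T\le T^a\big]\to0$.
2. $\mathbb P_\xi\big(\mathcal L_T\le T^a,\ d\mathbb P_{\xi'}/d\mathbb P_\xi<1/2\big)\to0$.
3. *With $\mathbb P_\xi$-probability tending to one, at least $cT$ times $t\le T$ satisfy $s_t=s_0$ and $\|g_t-g_t'\|\ge c\epsilon$.*

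*Proof.* Silence gives $\theta_s'-\theta_s=j\epsilon\dot B_s[L_s,I]+\mathcal O(\epsilon^2)$. Hence $\|\delta_t\|\le C\epsilon\|g_t\|+C\epsilon^2\|x_t\|$. On the event $\{\mathcal L_T\le T^a\}$, the state agrees up to time $T+1$ with the solution of
$$y_{t+1}=F_{s_t}y_t+w_t+B_{s_t}g_t\mathbf 1\{\mathcal L_t\le T^a\},\qquad y_1=x_1.$$
By (6) and Young's convolution inequality, $\sum_{t\le T}\mathbb E\|y_t\|^2\le C(T+T^a)$. So the expectation in part 1 is at most $C(\epsilon^2T^a+\epsilon^4T)$, which tends to zero.

The log-likelihood ratio is $\sum_t\delta_t^\top w_t-\frac12\sum_t\|\delta_t\|^2$. Fix $\eta>0$, and discard the terms for which $\sum_{i\le t}\|\delta_i\|^2>\eta$. The first sum then has variance at most $\eta$. By part 1, the probability that $\mathcal L_T\le T^a$ and some term is discarded tends to zero. Chebyshev's inequality and $\eta\downarrow0$ give part 2.

For part 3, note that $g_t-g_t'=(L_{s_t}-L'_{s_t})x_t$ and $\|L_{s_0}-L_{s_0}'\|\ge c\epsilon$. Given $\mathcal F_{t-1}$ and $s_t$, the state $x_t$ is Gaussian with covariance $I$. So each visit to $s_0$ after time 1 has the stated property with conditional probability at least $1/2$. Azuma's inequality and the ergodic theorem complete the proof. ∎

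**Lemma 2.** *Let $E_T(\xi)\subseteq\{\mathcal L_T\le T^a\}$ be jointly measurable sets of histories up to $x_{T+1}$, where the loss is evaluated at $\xi$. Let $I_0\subseteq I$ be a Borel set. Suppose that, for all $\xi\in I_0$ and all integers $j\ge1$,*
$$\mathbb P_\xi\big(E_T(\xi)\cap E_T(\xi+j\epsilon)\big)\to0. \tag{11}$$
*Then for almost every $\xi\in I_0$, $\ \mathbb P_\xi(E_T(\xi)\text{ holds for all large }T)=0$.*

*Proof.* Fix an integer $J\ge 1$. Let $E_T^\circ(\xi)$ consist of the histories in $E_T(\xi)$ that satisfy both of the following for $j=1,\dots,J$:

- the history lies outside $E_T(\xi+j\epsilon)$;
- $d\mathbb P_{\xi-j\epsilon}/d\mathbb P_\xi\ge1/2$.

Take $E_T^\circ(\xi)$ to be empty unless $\xi\pm J\epsilon\in I$. Put $f_T(\xi)=\mathbb P_\xi(E_T^\circ(\xi))$, extended by zero outside $I$.

The sets $E_T^\circ(\xi+j\epsilon)$, $j=1,\dots,J$, are disjoint. Therefore, for $\xi\in I$,
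$$\sum_{j=1}^Jf_T(\xi+j\epsilon)\le2\sum_{j=1}^J\mathbb P_\xi\big(E_T^\circ(\xi+j\epsilon)\big)\le2 .$$
Integrating over $I$ gives $\int_I f_T\le2|I|/J$.

By (11) and Lemma 1(2), $\mathbb P_\xi(E_T(\xi))-f_T(\xi)\to0$ for each $\xi\in I_0$. Dominated convergence, followed by $J\to\infty$, shows that $\int_{I_0}\mathbb P_\xi(E_T(\xi))\,d\xi\to0$. Fatou's lemma gives the claim. ∎

**Lemma 3.** *For almost every $\xi$, $\ \mathsf e(\mathcal L)\ge1/2$ holds $\mathbb P_\xi$-a.s.*

*Proof.* Take a rational $a\in(0,1/2)$, a number $r\in(1/4,(1-a)/2)$, and $E_T(\xi)=\{\mathcal L_T\le T^a\}$. On the intersection in (11), $\sum_t\|g_t-g_t'\|^2\le4T^a$. By Lemma 1(3), this sum exceeds $cT^{1-2r}$ with probability tending to one. Since $1-2r>a$, condition (11) holds. Apply Lemma 2 for each such $a$. ∎

## Appendix III: Proof of Theorem 2

For the family (4), we have $P_3=1$, $P_2=\bar S$ and $L_2=L_3=0$. Also
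$$L_1=\bar S\beta/A_1,\qquad F_1=1/A_1.$$
Thus $dA_1/d\beta=L_1$ and $dL_1/d\beta=\bar S/A_1^3>0$, so the family is a silent curve. Put $\alpha=\kappa/2>1$ and
$$\mathcal U_T=\Big(\sum_{t\le T:\,s_t=1}|g_t|^\alpha\Big)^{1/\alpha}.$$
The main step shows that a one-sided bound on regret already controls $\mathcal L$ and $\mathcal U$.

**Lemma 4.** *For every policy and every $\beta$, almost surely $\mathsf e(\mathcal R)\ge\max\{\mathsf e(\mathcal L),\mathsf e(\mathcal U)\}$.*

*Proof.* **Step 1: cycles.** Cycle $i$ starts at the $i$-th visit $t_i$ to mode 1. Because of the reset, $X_i:=x_{t_i}=x^*_{t_i}$, and $X_i$ is standard normal for $i\ge2$. Put $h_i=g_{t_i}$, and let $G_i,S_i$ be the values of $G,S$ in this cycle. For $0\le j\le G_i$,
$$x_{t_i+1+j}-x^*_{t_i+1+j}=A_2^j\beta h_i,\qquad x^*_{t_i+1+j}=A_2^jF_1X_i+\sum_{l=0}^jA_2^{j-l}w_{t_i+l}.$$
Expand the squares and use $L_1=\beta\bar SF_1$. The regret of the cycle equals $h_i\zeta_i+h_i^2(1+\beta^2S_i)$ plus the input energy spent in modes 2 and 3, where
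$$\zeta_i=2\beta\big[F_1X_i(S_i-\bar S)+W_i\big],\qquad W_i=\sum_{l=0}^{G_i}w_{t_i+l}A_2^{-l}\sum_{j=l}^{G_i}A_2^{2j}.$$
With $M_i=\sum_{l\le i}h_l\zeta_l$, it follows that
$$\mathcal R_{t_{i+1}-1}\ge M_i+\mathcal L_{t_{i+1}-1}. \tag{12}$$

Let $\bar\zeta_i=\zeta_i/(1+|X_i|)$. Given $\mathcal F_{t_i}$, this variable has mean zero, and
$$cy^{-\alpha}\le\mathbb P(|\bar\zeta_i|\ge y\mid\mathcal F_{t_i})\le Cy^{-\alpha},\qquad y\ge1. \tag{13}$$
To see this, note that $\mathbb P(S\ge y)$ is of order $y^{-\alpha}$. Given $G_i$, the variable $W_i$ is a centered Gaussian with standard deviation between $S_i$ and $CS_i$. This gives the upper bound. For the lower bound, suppose that $S_i\ge2\bar S$, that $|W_i|\ge S_i$, and that $W_iX_i\ge0$. Then $|\bar\zeta_i|\ge cS_i$, and the last two conditions have probability at least $c$ given $G_i$.

**Step 2: a concave potential.** We claim that there is $\eta\in(0,1/2]$ such that
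$$\mathbb E\big[(1+\omega\bar\zeta_i)_+^\eta\mid\mathcal F_{t_i}\big]\le1-c|\omega|^\alpha\qquad\text{for all }|\omega|\le1. \tag{14}$$
For $\eta\le1/2$ and all real $y$,
$$(1+y)_+^\eta-1-\eta y\le-\tfrac\eta6\mathbf 1\{|y|\ge1\}+\eta|y|\,\mathbf 1\{|y|\ge\tfrac1{2\eta}\}.$$
For $y\ge-1$ this follows from concavity and $2^\eta\le1+5\eta/6$. For $y<-1$ the left side equals $\eta|y|-1$, and the inequality is immediate. Put $y=\omega\bar\zeta_i$. By (13), the right side has conditional mean at most $\eta|\omega|^\alpha(-c+C\eta^{\alpha-1})$. A small $\eta$ gives (14).

**Step 3: stopping.** Fix rational $b,\delta>0$, and let $N$ be a power of 2. Define
$$Z_i=2N^b-M_i,\qquad\omega_{i+1}=-h_{i+1}(1+|X_{i+1}|)/Z_i .$$
Then $Z_{i+1}=Z_i(1+\omega_{i+1}\bar\zeta_{i+1})$ whenever $Z_i>0$. Let $\sigma$ be the first $i\ge0$ at which $i=N$, or $Z_i<N^b$, or $|\omega_{i+1}|>1$. This is a stopping time for the filtration $\{\mathcal F_{t_{i+1}}\}_i$.

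By (14), $(Z_{i\wedge\sigma})_+^\eta$ is a supermartingale. Since $Z_i\ge Z_0/2$ for $i<\sigma$, (14) also gives $\mathbb E\sum_{i\le\sigma}|\omega_i|^\alpha\le C$. Apply the maximal inequality, Markov's inequality and (13), respectively. Except with probability $CN^{-c}$,
$$\max_{i\le\sigma}Z_i\le N^{b+\delta},\qquad\sum_{i\le\sigma}|\omega_i|^\alpha\le N^\delta,\qquad|\bar\zeta_{\sigma+1}|\le N^{b/2}. \tag{15}$$
Thus (15) holds almost surely for all large dyadic $N$.

Now work on the event $\{\mathsf e(\mathcal R)<b\}$. Almost surely $t_{N+1}=\mathcal O(N)$. So for large $N$ and all $i\le N$, we have $|X_i|\le\log N$ and, by (12),
$$M_i+\mathcal L_{t_{i+1}-1}\le N^b. \tag{16}$$
In particular, $Z_i\ge N^b$ for all $i\le N$.

Suppose that $\sigma<N$, and put $i=\sigma+1$. Then $|\omega_i|>1$, and (16) gives
$$h_i\zeta_i+h_i^2\le Z_\sigma<|h_i|(1+|X_i|).$$
Hence $|\bar\zeta_i|\ge N^b/(1+\log N)^2-1$, which contradicts (15). So $\sigma=N$.

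From (15) and (16), we now get
$$\mathcal L_{t_{N+1}-1}\le Z_N\le N^{b+\delta},\qquad \sum_{i\le N}|h_i|^\alpha\le N^{(b+\delta)\alpha+\delta}.$$
Since $t_{N+1}>N$ and both $\mathcal L$ and $\mathcal U$ are nondecreasing, their exponents are at most $b+2\delta$. As $b$ and $\delta$ were arbitrary, the lemma follows. ∎

*Proof of Theorem 2.* Lemma 3 gives $\mathsf e(\mathcal L)\ge1/2$. Take rationals $a\ge1/2$, $r>a/2$ and $0<b<2/\kappa-r$, and put
$$E_T(\beta)=\{\mathcal L_T\le T^a,\ \mathcal U_T\le T^b\}.$$
On the intersection in (11), the $\ell^\alpha$ norm of $g-g'$ over the visits to mode 1 is at most $2T^b$. By Lemma 1(3), this norm is at least $cT^{2/\kappa-r}$ with probability tending to one. So (11) holds.

Apply Lemma 2 to all such rationals. For almost every $\beta$, we obtain $\mathsf e(\mathcal U)\ge2/\kappa-\mathsf e(\mathcal L)/2$ a.s. Together with Lemma 4 and
$$\min_{a\ge1/2}\max\{a,\ 2/\kappa-a/2\}=\gamma,$$
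this proves part 1.

In part 2, $|g_t|\ge ct^{-1/4}$ with conditional probability at least $1/2$ at each visit to mode 1. By the martingale strong law, $\mathcal U_T\ge cT^{2/\kappa-1/4}$ for all large $T$, a.s. Lemma 4 completes the proof. ∎

## Appendix IV: Proof of Theorem 3

Let $\Theta_0$ be the set of parameters that are nondegenerate at $s_0$. It is open, because reducibility is a closed condition by compactness of the Grassmannians. For families of symmetric matrices, write $\langle X,Y\rangle=\sum_s\operatorname{Tr}(X_sY_s)$.

**Lemma 5.** *On $\Theta_0$, the spectral radius $\lambda$ is an algebraically simple eigenvalue of $\mathcal T$. The corresponding eigenvectors $Y$ of $\mathcal T$ and $X$ of $\mathcal T^*$ can be taken positive definite in every mode.*

*Proof.* This is the usual Perron–Frobenius argument. A linear map that preserves a proper cone has an eigenvector in that cone for its spectral radius [17, Ch. 1]. So there are nonzero $X,Y\succeq0$ with
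$$\lambda Y_s=F_s^\top\bar Y_sF_s,\qquad\lambda X_{s'}=\sum_sH_{ss'}F_sX_sF_s^\top .$$
The kernels of the $Y_s$ form an invariant family, and so do the ranges of the $X_s$. By irreducibility, every such eigenvector is positive definite.

If $\tilde Y$ is another eigenvector for $\lambda$, then $Y-\tau\tilde Y$ is semidefinite and singular for some real $\tau$. It must therefore be zero. Finally, $\langle X,Y\rangle>0$ rules out a Jordan block. ∎

Normalize by $\sum_s\operatorname{Tr}Y_s=1$ and $\langle X,Y\rangle=1$. Then $\lambda$, $X$ and $Y$ are smooth on $\Theta_0$.

**Lemma 6.** *There is a smooth, nowhere vanishing vector field on $\Theta_0$ that changes only $\theta_{s_0}$. Its integral curves are silent and satisfy $\dot\lambda<0$.*

*Proof.* Omit the subscript $s_0$. Set $\dot B=\bar P^{-1}\bar YB\tilde R$ and $\dot A=\dot BL$, and keep the other modes fixed. Then $\dot F_s=-B_s\dot L_s$ for every $s$.

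Differentiate the first identity in (2). The terms in $\dot L_s$ cancel by the second identity. This leaves $\dot P=\mathcal T\dot P$, so $\dot P=0$. Differentiating the second identity now gives $\tilde R_s\dot L_s=\dot B_s^\top\bar P_sF_s$. Hence $\dot L_s=0$ for $s\ne s_0$, and $\dot L=B^\top\bar YF$.

The matrix $F$ is invertible, because $A=(I+BR^{-1}B^\top\bar P)F$. So $\dot L\ne0$, and
$$\dot\lambda=2\operatorname{Tr}(XF^\top\bar Y\dot F)=-2\operatorname{Tr}(X\dot L^\top\dot L)<0.\qquad∎$$

The next lemma shows that two such closed loops cannot produce the same costs, whatever their initial states.

**Lemma 7.** *Let $\theta\in\Theta_0$ and $D=dn(n+1)/2$. There is $c>0$ such that the following holds for all $\theta'$ near $\theta$, all states $x,x'$ and all initial modes $s$. Run the two optimal closed loops without noise, from $x$ and $x'$ respectively. Along some admissible mode path, at some step $l<2D$, their costs differ by at least*
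$$c\,|\lambda-\lambda'|\max\{\|x\|,\|x'\|\}^2.$$

*Proof.* Put $K_s=Q_s+L_s^\top R_sL_s$. The mean costs at step $l$ are
$$q_l=x^\top(\mathcal T^lK)_sx,\qquad q_l'=x'^\top(\mathcal T'^{\,l}K')_sx'.$$
Write the characteristic polynomials of $\mathcal T$ and $\mathcal T'$ as $(y-\lambda)\psi(y)$ and $(y-\lambda')\tilde\psi(y)$. Define
$$f(y)=\psi(y)(y-\lambda')\tilde\psi(y)=\sum_{l<2D}f_ly^l.$$
By the Cayley–Hamilton theorem, $f(\mathcal T')=0$. Since $\lambda$ is simple, $\psi(\mathcal T)K=\psi(\lambda)\langle X,K\rangle Y$. Therefore
$$\sum_lf_l(q_l-q_l')=(\lambda-\lambda')\,\psi(\lambda)\tilde\psi(\lambda)\,\langle X,K\rangle\,x^\top Y_sx .$$
For $\theta'$ near $\theta$, the $f_l$ are bounded and $\psi(\lambda)\tilde\psi(\lambda)$ is bounded away from zero. Hence $|q_l-q_l'|\ge c|\lambda-\lambda'|\|x\|^2$ for some $l$. Exchanging the two systems gives the same bound with $x'$. Some admissible path has a difference at least as large as the difference of the means. ∎

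**Lemma 8.** *Let $F$ be irreducible and let $p_1>\kappa$. For all $M\ge2$ and every initial mode,*
$$\mathbb P\Big(\max_{j\le C\log M}\|\Phi_j\|\ge M\Big)\ge cM^{-p_1}.$$

*Proof.* Fix $p_0\in(\kappa,p_1)$. For each $j$, some initial mode $s'$ has $\mathbb E\|\Phi_j\|^{p_0}\ge1$. We also have $\mathbb E\|\Phi_j\|^2\le C\rho^j$ and $\|\Phi_j\|\le e^{Cj}$. So for small $c_0>0$ and large $j$, the values $\|\Phi_j\|\le e^{c_0j}$ contribute at most $1/2$ to the $p_0$-th moment. Split the remaining range into $\mathcal O(j)$ dyadic intervals. We find $y\ge e^{c_0j}$ with
$$\mathbb P(\|\Phi_j\|\ge y\mid s_1=s')\ge cy^{-p_0}/j .$$

Take any unit vector $x$ and any mode $s$. For an admissible path $\varpi$ from $s$ to $s'$, let $F_\varpi$ be the product of the matrices along it. By irreducibility, the vectors $F_\varpi x$ with $\varpi$ of length at most $nd$ span $\mathbb R^n$. By compactness, $\max_\varpi\|\Psi F_\varpi x\|\ge c\|\Psi\|$ for every matrix $\Psi$, uniformly in $x$.

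There are finitely many such paths, each of positive probability. So from any nonzero state and any mode, the noise-free trajectory grows by a factor $\Gamma=cy$ within $j+nd$ steps, with probability at least $cy^{-p_0}/j$. Fix $j$ so large that $\Gamma\ge2$ and this probability is at least $\Gamma^{-p_1}$. Repeating $\lceil\log M/\log \Gamma\rceil$ times, by the strong Markov property, proves the claim. ∎

*Proof of Theorem 3.* The set of parameters at which the conclusion fails is measurable. By the flow-box theorem and Fubini's theorem, it suffices to show that it meets each integral curve of Lemma 6 in a null set. The field changes only $\theta_{s_0}$, so this also proves the last sentence of the theorem. Fix a bounded piece of such a curve. Lemma 3 gives $\mathsf e(\mathcal L)\ge1/2$.

Take rationals with
$$a\ge\tfrac12,\qquad \tfrac a2<r<\tfrac1p,\qquad0<b<\tfrac2p-r, \tag{17}$$
and put
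$$I_0=\{\xi:\kappa(\theta(\xi))<p\},\qquad E_T(\xi)=\Big\{\mathcal L_T\le T^a,\ \max_{t\le T}|\mathcal R_t|\le T^b\Big\}.$$
We verify (11). The learner's cost $c_t$ depends on the history alone. So on $E_T(\xi)\cap E_T(\xi')$,
$$|c_t^*-c_t^{*\prime}|\le4T^b\qquad\text{for all }t\le T. \tag{18}$$

Fix $\xi\in I_0$ and $p_1\in(\kappa,p)$, and put $M=T^{1/p}$. Divide $[1,T]$ into blocks of length $\lceil C\log T\rceil$, with $C$ large. Call a block starting at $t_0$ *successful* if the following three events occur within it.

1. The product $F_{s_{t-1}}\cdots F_{s_{t_0+1}}$ reaches norm $M$ at least $2D$ steps before the block ends. Let $t$ be the first time it does so.
2. $\|x_t^*\|\ge M/2$.
3. The modes then follow the path given by Lemma 7 for $(x_t^*,x_t^{*\prime},s_t)$, and the noise has norm at most 1 along this path.

Condition on $\mathcal F_{t_0}$. By Lemma 8, the first event has probability at least $cM^{-p_1}$. Given the modes, some unit projection of $x_t^*$ is Gaussian with standard deviation at least $M$, because of $w_{t_0}$. So the second event has conditional probability at least $1/2$. The third has probability at least $c$ given $\mathcal F_t$. Since $TM^{-p_1}/\log T\to\infty$, some block is successful with probability tending to one.

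By Lemma 1(1), we may assume on $E_T(\xi)$ that $\|w_i-w_i'\|\le1$ for all $i\le T$. In a successful block, put $\bar M=\max\{\|x_t^*\|,\|x_t^{*\prime}\|\}\ge M/2$. Along the chosen path, the noise changes each optimal cost by at most $C\bar M$. By Lemma 6, $|\lambda-\lambda'|\ge c\epsilon$. Also $\epsilon M\to\infty$, because $r<1/p$. Lemma 7 therefore gives, for some $l<2D$ and large $T$,
$$|c^*_{t+l}-c^{*\prime}_{t+l}|\ge c\epsilon\bar M^2-C\bar M\ge c\,T^{2/p-r}.$$
This contradicts (18), so (11) holds.

Apply Lemma 2 to all rationals satisfying (17). Suppose that $\mathsf e(\mathcal L)\ge1/2$ and that (5) fails on a path. Then there are rationals satisfying (17) with $a>\mathsf e(\mathcal L)$, $b>\mathsf e(|\mathcal R|)$ and $p>\kappa$. For these, $E_T(\xi)$ holds for all large $T$. For almost every $\xi$ this has probability zero, which proves (5).

Finally, suppose that $1/2\le\mathsf e(\mathcal L)<\gamma$. Then $\gamma=4/(3\kappa)<2/\kappa$, and (5) gives $\mathsf e(|\mathcal R|)>\gamma$. So $\mathsf e(\mathcal L+|\mathcal R|)\ge\gamma$ in all cases. ∎

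## Appendix V: Proofs of Proposition 2 and Corollary 2

*Proof of Proposition 2.* We first construct one closed loop whose products along closed walks span all matrices. Since $d\ge2$ and the chain is irreducible and aperiodic, its graph has simple cycles $\mathcal C_1,\mathcal C_2$ with $\mathcal C_1$ shorter than $\mathcal C_2$. Choose one mode in $\mathcal C_1$ and one in $\mathcal C_2\setminus\mathcal C_1$. Assign to them two generators of a free subgroup of $SL_2(\mathbb R)$, and assign the identity to all other modes.

Take a closed walk from mode 1 through all modes, and the two walks obtained by inserting $\mathcal C_1$ or $\mathcal C_2$ into it. The insertions change the generator counts by $(1,0)$ and $(\ast,1)$. So the three products generate a noncyclic free group, which is Zariski dense in $SL_2$. Let $F_s$ be the images of the assigned elements in the $n$-dimensional irreducible representation of $SL_2$. By Burnside's theorem, the products along closed walks from mode 1 span all $n\times n$ matrices.

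Consequently there is a nonzero polynomial $f$ in the entries of $\{F_s\}$ such that $f\ne0$ implies this spanning property and the invertibility of every $F_s$. These two properties imply irreducibility: in an invariant family, $N_1$ is $\{0\}$ or $\mathbb R^n$, and all $N_s$ have the same dimension.

The set $\Theta$ is connected, since scaling $\theta$ towards zero preserves stabilizability. The analytic function $\theta\mapsto f(F(\theta))$ is not identically zero on $\Theta$, because $F=A$ when $B=0$ and $A$ is small. Its zero set is therefore null. The sets $\{\det A_s=0\}$ and $\{B_s=0\}$ are also null. ∎

*Proof of Corollary 2.* The hypothesis gives $\sum_{t\le2T+1}\mathbb E\|x_t\|^2=\mathcal O(T)$. So $\mathbb E\Delta_{T'+1}\le C$ for some $T'\in[T,2T]$. Summing (3) up to $T'$ and taking expectations gives
$$\mathbb E\mathcal L_T\le C\big(\mathbb E\mathcal R_{T'}+\mathbb E\Delta_{T'+1}\big)\le T^{1/2+o(1)}.$$
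Markov's inequality along dyadic $T$ and the Borel–Cantelli lemma yield $\mathsf e(\mathcal L)\le1/2$ a.s. Since $1/2<2/\kappa$, Proposition 2 and Theorem 3 give the result. ∎
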